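\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\loopt}{{\scriptstyle\mathrm{LOOP}}}
\newcommand{\stemt}{{\scriptstyle\mathrm{STEM}}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\one}{\vec{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{The Existence of Integer Nontermination Arguments\\ with Two Geometric Series Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

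\maketitle

\begin{abstract}
A geometric nontermination argument of size $k$ describes an infinite execution of a linear lasso program by $k$ geometric series, which may be coupled.
Leike and Heizmann introduced the case $k=1$ and left open whether its constraints are decidable over the integers.
A known result on parametric integer programming implies that they are.
We show that decidability ends there: for every $k \geq 2$, the existence of an argument with integer parameters is undecidable, even for a fixed loop and a stem in which only one constant varies.
For lasso programs with a deterministic loop, undecidability starts exactly at $k=3$.
We also show that the lower bound can be bypassed.
We give an algorithm that takes a program and a number $k$, always halts, is sound for nontermination over the integers, and proves nontermination whenever an integer argument of size $k$ exists.
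\end{abstract}


\section{Introduction}
\label{sec:introduction}

Whether termination of a loop given by linear constraints can be decided depends on the domain of its variables.
For loops without a stem, the problem is decidable over the reals and the rationals~\cite{KOW26,WT26,ZZG26}.
Over the integers it is decidable for affine updates~\cite{HOW19} and undecidable in general~\cite{ZZG26,Int27}.
An analysis of integer programs must therefore settle for some class of nontermination arguments, and one would like to know how large this class can be while the search in it remains effective.

Leike and Heizmann~\cite{LH14} proposed executions that follow one geometric series.
They observed that one series does not suffice when two variables grow at different rates, and later allowed $k$ series~\cite{LH18}.
The existence of such a \emph{geometric nontermination argument} of size $k$ is expressed by nonlinear constraints, which are decidable over the reals.
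For integer programs one looks for an integer solution of the same constraints~\cite[Sect.~6.3]{BGOW26}.
Already for $k=1$, it is left open in~\cite[Sect.~5.2]{LH14} whether this is decidable.
The remedy suggested there is to fix the ratio of the series in advance, at the price of missing some arguments.
The recent undecidability results concern arbitrary executions and do not answer this question for any $k$.

In this paper we answer it for every $k$.
The case $k=1$ is NP-complete, as a direct consequence of a theorem of Mansutti and Starchak~\cite{MS25}.
Our main result is that the second series makes the problem undecidable (Theorem~\ref{thm:two}).
If the loop is deterministic, or if the ratios are fixed in advance, then size $2$ is still NP-complete and size $3$ is undecidable.
The problem stays undecidable for all larger sizes and when the size is unrestricted (Theorem~\ref{thm:det}).
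Each of these lower bounds uses one fixed loop and a nondeterministic stem in which a single constant varies.

The lower bounds are about the existence of an argument, and a program without an argument need not terminate.
We show that this gap can be exploited.
For every $k$ there is a decidable sufficient condition for nontermination over the integers that holds for all lasso programs with an integer argument of size $k$ (Theorem~\ref{thm:algorithm}).
The condition for $k=1$ already covers sums of arbitrarily many uncoupled series.
So although one cannot decide which programs have an argument of a given size $k\geq 2$, a terminating analysis can prove all of them nonterminating.


\section{Preliminaries}
\label{sec:preliminaries}

Inequalities between vectors or matrices are meant entrywise.
We write $\one$ for the column vector of ones and $\vec{e}_i$ for the $i$-th unit row vector.

\begin{definition}[Linear lasso program]
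A \emph{linear lasso program} $P=(\stemt,\loopt)$ with $n$ variables is a pair of finite systems of non-strict linear inequalities with integer coefficients in $\vec{x},\vec{x}'\in\R^n$.
We write $\loopt$ as $B\vec{x}+C\vec{x}'\leq\vec{b}$ with $B,C\in\Z^{m\times n}$ and $\vec{b}\in\Z^m$.
The loop is \emph{deterministic} if it has the form $G\vec{x}\leq\vec{g}\land\vec{x}'=M\vec{x}+\vec{m}$.
An \emph{infinite execution} is a sequence $(\vec{x}_t)_{t\geq0}$ whose first step satisfies $\stemt$ and whose later steps satisfy $\loopt$.
The program is \emph{nonterminating over the integers} if it has an infinite execution in $\Z^n$.
\end{definition}

\begin{definition}[Geometric nontermination argument~\cite{LH14,LH18}]\label{def:argument}
An \emph{argument of size $k$} for $P$ consists of $\vec{x}_0,\vec{x}_1\in\R^n$, a matrix $Y\in\R^{n\times k}$ with columns $\vec{y}_1,\dots,\vec{y}_k$, and a matrix $U\in\R^{k\times k}$, subject to the following conditions.
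\begin{itemize}
\setlength{\itemindent}{3em}
\item[(domain)] $U\geq0$, and $U$ is zero outside its diagonal $\lambda_1,\dots,\lambda_k$ and its superdiagonal $\mu_1,\dots,\mu_{k-1}$.
\item[(init)] $(\vec{x}_0,\vec{x}_1)\in\stemt$.
\item[(point)] $(\vec{x}_1,\vec{x}_1+Y\one)\in\loopt$.
\item[(ray)] $BY+CYU\leq0$.
\end{itemize}
Its \emph{execution} is given by $\vec{x}_{t+1}=\vec{x}_t+YU^{t-1}\one$ for $t\geq1$.
We call the $\lambda_i$ its \emph{ratios}.
The indices $i$ with $\mu_i=0$ cut $U$ into diagonal blocks, and the size of the largest block is the \emph{depth} of the argument.
We speak of an \emph{integer argument} if all entries of $\vec{x}_0,\vec{x}_1,Y,U$ are integers, and of an \emph{integer-valued argument} if all $\vec{x}_t$ lie in $\Z^n$.
\end{definition}

Size $1$ is the notion of~\cite{LH14}, where in addition $\lambda_1>0$; this difference affects none of our results.
Depth $1$ means a plain sum of geometric series.
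Every integer argument is integer-valued.
Padding $Y$ and $U$ with zeros increases the size and changes neither the depth nor the execution.

The \emph{slack} of a sequence at time $t\geq1$ is $\vec{s}_t=\vec{b}-B\vec{x}_t-C\vec{x}_{t+1}$.
Along the execution of an argument we have
\begin{equation}\label{eq:slack}
\vec{s}_{t+1}-\vec{s}_t=RU^{t-1}\one,\qquad\text{where } R=-(BY+CYU)\geq0 .
\end{equation}
Since $\vec{s}_1\geq\vec{0}$ by (point), this sequence is indeed an infinite execution of $P$.

\begin{example}
The loop $a\geq1\land b\geq1\land a'=2a\land b'=3b$ has no argument of size $1$~\cite{LH14}.
It has the integer argument of size $2$ and depth $1$ in which $\vec{x}_0=\vec{x}_1=\one$, $Y$ is the identity matrix, and the ratios are $2$ and $3$.
\end{example}

We use the following three published results.
\begin{enumerate}[(F1)]
\item Every recursively enumerable set $W\subseteq\N$ has the form $\{z\mid\exists\vec{a}\in\N^\ell.\ p(z,\vec{a})=0\}$ for a polynomial $p$ with integer coefficients~\cite{Mat93}.
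\item Consider a system of linear inequalities whose coefficients are integer polynomials in one further unknown. Deciding whether it has a solution in which all unknowns are integers is in NP~\cite{MS25}.
\item Consider a convex subset of $\R^d$ that is given by a first-order formula over $(\R,+,\cdot,\leq)$ with integer coefficients. It is decidable whether this set contains a point of $\Z^d$~\cite{KP00}.
\end{enumerate}


\section{Integer Nontermination Arguments}
\label{sec:integer}

We first show that two multipliers suffice to express any Diophantine equation.
A \emph{two-multiplier system} has finitely many integer unknowns, among them $z$, $\alpha$, and $\beta$.
It consists of linear inequalities, of \emph{$\alpha$-products} $c=\alpha\cdot a$, and of \emph{$\beta$-products} $c=\beta\cdot a$.
Here $a$ and $c$ are affine-linear terms, and all coefficients are integers.

\begin{lemma}[Two Multipliers]\label{lem:multipliers}
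For every recursively enumerable set $W\subseteq\N$ there are a number $N\geq2$ and a two-multiplier system $\Phi$ with the following properties.
\begin{enumerate}[(i)]
\item $\Phi$ contains the products $\alpha=\alpha\cdot1$ and $\beta=\beta\cdot1$ and the inequalities $1\leq\alpha\leq\beta-1$.
It contains $0\leq a\leq\beta$ for each product $c=\alpha\cdot a$, and $0\leq a\leq\alpha$ for each product $c=\beta\cdot a$.
\item Every solution of $\Phi$ has $z\in W$.
\item For every $z\in W$ and every sufficiently large $\alpha$ there is a solution with these values in which $\alpha^2$ divides $\beta$ and $\beta\leq\alpha^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (F1) and introduce unknowns for the subterms of the polynomial.
This gives a linear system $\Psi$ in unknowns $z$, $a_i$, $c_{ij}$ ($1\leq i,j\leq\ell$) such that $z\in W$ if and only if $\Psi$ has a solution in $\N$ with $c_{ij}=a_ia_j$ for all $i,j$.
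We may assume that $\Psi$ contains $z\geq0$ and $a_1=1$.
Add the bounds $0\leq a_i\leq\alpha-1$ and $0\leq c_{ij}\leq\alpha-1$ and the equations
\begin{equation}\label{eq:digits}
\beta=\sum_{j=1}^{\ell}a_j\alpha^{2j},\qquad\qquad
\beta\cdot a_i=\sum_{j=1}^{\ell}c_{ij}\alpha^{2j}\quad(1\leq i\leq\ell).
\end{equation}
Evaluate the sums by Horner's rule, with a fresh unknown for each intermediate result, so that only $\alpha$-products and $\beta$-products remain.
Then add the constraints listed in (i). The result is $\Phi$.

In a solution of $\Phi$ we have $\sum_j a_ia_j\alpha^{2j}=\sum_j c_{ij}\alpha^{2j}$.
All coefficients on both sides lie in $[0,\alpha^2)$.
Expansions in base $\alpha^2$ are unique, so $c_{ij}=a_ia_j$. This proves (ii).

For (iii), take a solution of $\Psi$ with $c_{ij}=a_ia_j$, let $\alpha$ exceed all its entries, and define $\beta$ by \eqref{eq:digits}.
Then $\beta$ is a positive multiple of $\alpha^2$ and $\beta<\alpha^{N}$ for $N=2\ell+1$.
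Each sum in \eqref{eq:digits} is at most $\alpha\beta$.
Thus every number $a$ that Horner's rule multiplies by $\alpha$ satisfies $0\leq\alpha a\leq\alpha\beta$, and the bounds in (i) hold.
\end{proof}

A family of programs $(P_z)_{z\in\N}$ is \emph{uniform} if its members differ only in one equation of the stem, which sets some variable to $z$.
The families below are all built in the same way.
The unknowns of $\Phi$ and some auxiliary unknowns become program variables that the loop leaves unchanged.
The stem fixes $z$ and imposes the linear inequalities of $\Phi$.
The remaining variables are grouped into \emph{registers}, whose task is to enforce the products.

Given an argument, each program variable $u$ has a \emph{row} $\vec{r}_u$ in $Y$, and the first loop step adds $\vec{r}_u\one$ to $u$.
Condition (ray) turns the loop constraints $u\geq0$, $u\leq v$, and $u'=v$ into $\vec{r}_u\geq\vec{0}$, $\vec{r}_u\leq\vec{r}_v$, and $\vec{r}_uU=\vec{r}_v$, respectively.
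When we construct an argument, the variables outside the registers get the zero row.

\begin{theorem}[Two Series]\label{thm:two}
For every recursively enumerable set $W\subseteq\N$ there is a uniform family of linear lasso programs $P_z$ for which the following are equivalent.
\begin{enumerate}[(a)]
\item $z\in W$.
\item $P_z$ has an integer argument of size $2$ and depth $1$.
\item $P_z$ has an integer argument of size $2$.
\item $P_z$ has an integer argument of depth $1$ and any size.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Phi$ and $N$ from Lemma~\ref{lem:multipliers}.
A register consists of variables $u_0,\dots,u_N$ with the loop constraints
\[
u_0\geq0,\qquad u_j'=u_{j+1}\quad(0\leq j<N).
\]
It \emph{stores} the pair $(a,c)$ if the stem sets $u_0=0$, $u_1=a$, and $u_2=a+c$, and leaves its other variables arbitrary.
We use one auxiliary unknown $\gamma$ and one register for each pair in the following table.
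\begin{center}
\begin{tabular}{c|c|c|c}
type & reference & bound & for each product of this type\\\hline
$\alpha$ & $(1,\alpha)$ & $(\beta,\gamma)$ & $(a,c)$ and $(\beta-a,\gamma-c)$\\
$\beta$ & $(1,\beta)$ & $(\alpha,\gamma)$ & $(a,c)$ and $(\alpha-a,\gamma-c)$
\end{tabular}
\end{center}
Every register also gets the guard $u_0\leq\bar u_N$, where $\bar u$ is the reference register of its type.

Consider an integer argument of size $k$ and a register that stores $(a,c)$.
By (ray), the row $\vec{r}$ of $u_0$ lies in $\N^k$ and the row of $u_j$ is $\vec{r}U^j$.
By (point),
\begin{equation}\label{eq:pair}
(a,c)=(\vec{r}\one,\ \vec{r}U\one)=\sum_{i=1}^k r_i\cdot(1,\theta_i),\qquad\text{where }\vec{\theta}=U\one .
\end{equation}
In particular, for a reference register $\vec{r}$ is a unit vector.
Hence both $\alpha$ and $\beta$ occur among the $\theta_i$.

\emph{(a) implies (b).}
Take a solution as in Lemma~\ref{lem:multipliers}(iii), and let $\gamma=\alpha\beta$ and $U=\mathrm{diag}(\alpha,\beta)$.
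Each register of type $\alpha$ stores a pair $(v,\alpha v)$ with $0\leq v\leq\beta\leq\alpha^N$, and we choose $\vec{r}=v\vec{e}_1$.
Each register of type $\beta$ stores a pair $(v,\beta v)$ with $0\leq v\leq\alpha\leq\beta^N$, and we choose $\vec{r}=v\vec{e}_2$.
Give $u_j$ the row $\vec{r}U^j$.
The two variables $\bar u_N$ then have the rows $\alpha^N\vec{e}_1$ and $\beta^N\vec{e}_2$, so (ray) holds.
Define $\vec{x}_1$ by $u_0=0$ and $u_{j+1}=u_j+\vec{r}U^j\one$.
These values are nonnegative and satisfy (init) and (point).

Clearly (b) implies (c) and (d).

\emph{(c) implies (a).}
Since $\alpha<\beta$, we have $\{\theta_1,\theta_2\}=\{\alpha,\beta\}$.
By \eqref{eq:pair}, every stored pair $(a,c)$ satisfies
\[
\alpha a\leq c\leq\beta a .
\]
The pair $(\beta,\gamma)$ gives $\gamma\geq\alpha\beta$, and the pair $(\alpha,\gamma)$ gives $\gamma\leq\beta\alpha$.
Thus $\gamma=\alpha\beta$.
The two pairs of an $\alpha$-product give $c\geq\alpha a$ and $\alpha\beta-c\geq\alpha(\beta-a)$, so $c=\alpha a$.
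The two pairs of a $\beta$-product give $c\leq\beta a$ and $\alpha\beta-c\leq\beta(\alpha-a)$, so $c=\beta a$.
Hence $\vec{x}_1$ contains a solution of $\Phi$, and $z\in W$.

\emph{(d) implies (a).}
Let $\vec{e}_i$ be the row of $\bar u_0$ in the reference register of type $\alpha$, so that $\theta_i=\alpha$.
As $U$ is diagonal, the row of $\bar u_N$ is a multiple of $\vec{e}_i$.
The guards $0\leq u_0\leq\bar u_N$ force $\vec{r}$ to be a multiple of $\vec{e}_i$ in every register of type $\alpha$.
So all $\alpha$-products hold by \eqref{eq:pair}.
The same reasoning applies to $\beta$, and again $z\in W$.
\end{proof}

This proof uses that the entries of $Y$ are integers.
The next theorem shows that size $2$ remains undecidable if only the states have to be integers, and even if condition (ray) is abandoned.

\begin{theorem}[Executions of Order Two]\label{thm:order}
For every recursively enumerable set $W\subseteq\N$ there is a uniform family of linear lasso programs $P_z$ for which the following are equivalent.
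\begin{enumerate}[(a)]
\item $z\in W$.
\item $P_z$ has an integer argument of size $2$.
\item $P_z$ has an integer-valued argument of size $2$.
\item $P_z$ has an infinite execution in $\Z^n$ whose differences $\vec{d}_t=\vec{x}_{t+1}-\vec{x}_t$ satisfy $\vec{d}_{t+2}=p\vec{d}_{t+1}-q\vec{d}_t$ for some $p,q\in\R$ and all $t\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Now a register consists of $u_0,\dots,u_3$ with $u_j'=u_{j+1}$ for $j<3$, and it has no guard.
It stores $(d_1,d_2,d_3)$ if the stem sets $u_0=0$ and $u_j-u_{j-1}=d_j$ for $j=1,2,3$.
In every infinite execution, these numbers are the first three differences of $u_0$.
For a $\beta$-product $c=\beta\cdot a$ we store $(0,a,c)$.
For an $\alpha$-product $c=\alpha\cdot a$ we take fresh unknowns $c_1,c_2,c_3$, add $c=c_2-4c_3$ to the stem, and store
\[
(0,a,c_1),\qquad(0,c_1,c_2),\qquad(a,0,-c_3).
\]

Clearly (b) implies (c), and (c) implies (d) by the Cayley--Hamilton theorem.
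Assume (d).
Every stored triple satisfies $d_3=pd_2-qd_1$.
Thus $c=pa$ for each $\beta$-product and $c=(p^2-4q)a$ for each $\alpha$-product.
The products $\beta=\beta\cdot1$ and $\alpha=\alpha\cdot1$ give $p=\beta$ and $p^2-4q=\alpha$.
So $\Phi$ is satisfied and (a) holds.

Assume (a).
Take a solution as in Lemma~\ref{lem:multipliers}(iii) with $\alpha=4\delta^2$ for a large integer $\delta$, and define $U$ by the positive integers
\[
\lambda_1=\beta/2-\delta,\qquad\lambda_2=\beta/2+\delta,\qquad\mu_1=2\delta-1 .
\]
Its trace $p$ and determinant $q$ satisfy $p=\beta$ and $p^2-4q=\alpha$.
For each $\alpha$-product let $(c_1,c_2,c_3)=(pa,p^2a,qa)$.
Then the equations $c=c_2-4c_3$ hold, and every stored triple satisfies $d_3=pd_2-qd_1$.
The entries of $U\one$ are $\lambda_2-1$ and $\lambda_2$, so $\vec{r}\mapsto(\vec{r}\one,\vec{r}U\one)$ is a bijection of $\Z^2$.
For each register choose $\vec{r}$ with image $(d_1,d_2)$.
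Then $\vec{r}U^2\one=d_3$ by the Cayley--Hamilton theorem.
Giving $u_j$ the row $\vec{r}U^j$ yields the integer argument required in (b).
\end{proof}

The loops so far are nondeterministic, which leaves the ratios free to encode a solution.
In a deterministic loop the coefficients $\mu_i$ can take over this role.

\begin{theorem}[Deterministic Loops]\label{thm:det}
For every recursively enumerable set $W\subseteq\N$ there are two uniform families of linear lasso programs $P_z$ and $P'_z$ with deterministic loops such that the following holds.
\begin{enumerate}[(a)]
\item If $z\in W$, then $P_z$ has an integer argument of size $3$ whose ratios all equal $1$.
Otherwise $P_z$ has no integer argument of size $3$.
\item If $z\in W$, then $P'_z$ has an integer argument of size $4$ whose ratios all equal $1$.
Otherwise $P'_z$ has no integer argument of any size.
\end{enumerate}
\end{theorem}
\begin{proof}
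A register consists of $u_0,\dots,u_4$ with the loop constraints
\[
u_0\geq0,\qquad u_j'=u_j+u_{j+1}\quad(0\leq j<4),\qquad u_4'=u_4 .
\]
It stores a tuple $(d_1,\dots,d_l)$ if the stem sets $u_0=0$ and $u_j=d_j$ for $1\leq j\leq l$, and leaves its other variables arbitrary.
Consider an integer argument of size $k$ and let $V=U-\mathrm{Id}$.
By (ray), the row $\vec{r}$ of $u_0$ lies in $\N^k$, the row of $u_j$ is $\vec{r}V^j$, and $\vec{r}V^5=\vec{0}$.
By (point), the value of $u_{j+1}$ in $\vec{x}_1$ is $\vec{r}V^j\one$.
Conversely, if $V^4=0$, then for any $\vec{r}\in\N^k$ these rows and values satisfy (ray) and (point) for the displayed constraints.

(a) The program $P_z$ has an auxiliary unknown $\gamma$, and its stem requires $\gamma\geq1$.
Its registers store
\begin{itemize}
\item $(1,\beta,\gamma)$ and $(1,\alpha,0)$,
\item $(a,c,0)$ and $(\beta-a,\gamma-c,0)$ for each $\alpha$-product, and
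\item $(a,c)$ and $(\alpha-a,\gamma-c)$ for each $\beta$-product.
\end{itemize}
Consider an integer argument of size $3$.
In the first register we have $\vec{r}V^2\neq\vec{0}$ and $\vec{r}V^5=\vec{0}$.
So $\vec{r},\vec{r}V,\vec{r}V^2$ form a basis, $V$ is nilpotent, and all ratios equal $1$.
In every register, the value of $(u_1,u_2,u_3)$ in $\vec{x}_1$ is therefore
\[
r_1\cdot(1,\mu_1,\mu_1\mu_2)+r_2\cdot(1,\mu_2,0)+r_3\cdot(1,0,0).
\]
The first register must have $\vec{r}=\vec{e}_1$, and then the second must have $\vec{r}=\vec{e}_2$.
Thus $\mu_1=\beta$, $\mu_2=\alpha$, and $\gamma=\alpha\beta$.
It follows that $u_2\leq\beta u_1$ in every register, and that $u_2\leq\alpha u_1$ if $u_3=0$.
The two registers of an $\alpha$-product give $c\leq\alpha a$ and $\alpha\beta-c\leq\alpha(\beta-a)$.
Those of a $\beta$-product give $c\leq\beta a$ and $\alpha\beta-c\leq\beta(\alpha-a)$.
Hence all products hold and $z\in W$.

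Conversely, take a solution of $\Phi$.
Let all ratios be $1$, and let $(\mu_1,\mu_2)=(\beta,\alpha)$ and $\gamma=\alpha\beta$.
The rows $\vec{e}_1$, $\vec{e}_2$, $a\vec{e}_2$, $(\beta-a)\vec{e}_2$, $a\vec{e}_1$, $(\alpha-a)\vec{e}_1$, in the order of the list, give an integer argument.

(b) The program $P'_z$ has a register $\bar u$ that stores $(1)$.
For each product it has one register that stores $(a,c)$.
This register has the additional guard $u_0\leq\bar u_1$ for an $\alpha$-product, and $u_0\leq\bar u_2$ for a $\beta$-product.

Consider an integer argument of any size $k$.
The $i$-th entry of $\vec{e}_iV^5$ is $(\lambda_i-1)^5$.
So $\vec{e}_iV^5=\vec{0}$ implies $\lambda_i=1$, and then $\vec{e}_iV$ equals $\mu_i\vec{e}_{i+1}$, or $\vec{0}$ if $i=k$.
The row of $\bar u_0$ is a unit vector.
Applying this observation twice shows that the rows of $\bar u_1$ and $\bar u_2$ each have at most one nonzero entry.
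By the guards, the rows $\vec{r}$ of all $\alpha$-products are multiples of the same unit vector.
Their pairs $(a,c)$ are therefore multiples of the same pair $(1,\theta)$.
One of these pairs is $(1,\alpha)$, so $\theta=\alpha$ and all $\alpha$-products hold.
The same reasoning applies to $\beta$, so $z\in W$.

Conversely, take a solution of $\Phi$.
Let $k=4$, let all ratios be $1$, and let $(\mu_1,\mu_2,\mu_3)=(\beta,\alpha,\beta)$.
Give $\bar u_0$ the row $\vec{e}_1$, so that $\bar u_1$ and $\bar u_2$ have the rows $\beta\vec{e}_2$ and $\alpha\beta\vec{e}_3$.
Choose $\vec{r}=a\vec{e}_2$ for an $\alpha$-product and $\vec{r}=a\vec{e}_3$ for a $\beta$-product.
The additional guards satisfy (ray) by the bounds in Lemma~\ref{lem:multipliers}(i).
They satisfy (point) because $u_0=0$, $\bar u_1=1$, and $\bar u_2=\beta$ in $\vec{x}_1$.
\end{proof}

\begin{corollary}\label{cor:undecidable}
For every $k\geq2$ there is a fixed loop for which it is undecidable, given a stem, whether the resulting lasso program has an integer argument of size $k$.
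For $k\geq3$ the loop can be chosen deterministic.
The latter also holds if no size is prescribed.
\end{corollary}
\begin{proof}
Let $W$ be the halting set.
Use Theorem~\ref{thm:two} for $k=2$, Theorem~\ref{thm:det}(a) for $k=3$, and Theorem~\ref{thm:det}(b) in the other cases.
\end{proof}

The sizes $2$ and $3$ in this corollary are optimal, and for plain sums of a given size the stem is needed.

\begin{proposition}[Decidable Cases]\label{prop:upper}
The existence of an integer argument is NP-complete
\begin{enumerate}[(a)]
\item for size $1$,
\item for size $2$ if the ratios are part of the input, and
\item for size $2$ if the loop is deterministic.
\end{enumerate}
If $\stemt$ is $\mathit{true}$, then the existence of an integer argument of depth $1$ and given size is decidable.
\end{proposition}
\begin{proof}
With the loop $\vec{x}'=\vec{x}$, an integer argument exists exactly if the stem has an integer solution.
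This gives NP-hardness.
In (a) the only nonlinear terms are products with $\lambda_1$, and in (b) they are products with $\mu_1$.
So (F2) applies.

In (c), condition (ray) says $GY\leq0$ and $MY=YU$.
If $\vec{y}_1$ and $\vec{y}_2$ are linearly independent, then the ratios are integer eigenvalues of $M$, so we can guess them and use (b).
Otherwise $M$ acts on the span of $\vec{y}_1,\vec{y}_2$ as multiplication by $\lambda_1$ (if $\vec{y}_1\neq\vec{0}$) or by $\lambda_2$ (if $\vec{y}_1=\vec{0}$).
Then $\vec{y}_1+\vec{y}_2$ yields an integer argument of size $1$, and we use (a).

Now let $\stemt$ be $\mathit{true}$ and let all $\mu_i$ be zero.
Starting $t$ steps later replaces $\vec{x}_1$ by $\vec{x}_{t+1}$ and $\vec{y}_i$ by $\lambda_i^t\vec{y}_i$, and gives an integer argument again.
A column with ratio $0$ vanishes after one step, so we may assume $\lambda_i\geq1$ for all $i$.
Guess which ratios equal $1$ and which entries of the matrix $R$ in \eqref{eq:slack} are zero; the other entries are at least $1$.
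Let $I$ be the set of zero rows of $R$.
Outside $I$ the slack tends to infinity by \eqref{eq:slack}, so these rows of (point) can be dropped in favor of a later start.
Let a subscript $I$ select the rows in $I$, and put $H=B_I+C_I$.
What remains of (point) is
\[
H\vec{x}_1+\sum_i C_I\vec{y}_i\leq\vec{b}_I .
\]
We have $(\lambda_i-1)C_I\vec{y}_i=-H\vec{y}_i$.
If $\lambda_i\geq2$, then $C_I\vec{y}_i$ thus lies in the lattice $\Z^I\cap H\Q^n$, in which $H\Z^n$ has finite index.
Guess a representative $\vec{c}_i$ of its coset and require $C_I\vec{y}_i\in\vec{c}_i+H\Z^n$.
In the displayed inequality we may now replace $C_I\vec{y}_i$ by $\vec{c}_i$, since $\vec{x}_1$ can absorb the difference.
The constraints then split into independent systems, each with at most one unknown ratio, and (F2) decides them.
\end{proof}


\section{Rounded Infinite Executions}
\label{sec:rounding}

In this section we construct a terminating analysis that succeeds on every program with an integer-valued argument of bounded depth.
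It searches for a real argument whose first few states are integers, and rounds the rest of the execution.
Rounding is harmless in the rows with large slack.
The following lemma controls the other rows.

\begin{lemma}[Slack]\label{lem:slack}
Along the execution of an argument, each entry of the slack is nondecreasing.
If an entry takes the same value at times $t$ and $t+1$, then it keeps this value forever.
\end{lemma}
\begin{proof}
By \eqref{eq:slack}, the increment at time $t$ is $\vec{r}U^{t-1}\one$ for a row $\vec{r}$ of $R$.
The vector $\vec{r}U^{t-1}$ is nonnegative.
If its entries sum to zero, then it is zero, and so are all later increments.
\end{proof}

A constant slack has to be preserved exactly, so we need to round within the solution space of a system of linear recurrences.
Let $S$ be the shift on sequences indexed by $t\geq1$, that is, $(S\vec{x})_t=\vec{x}_{t+1}$.
A matrix $E$ over $\Q[X]$ acts on vector sequences as $E(S)$.
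Like Wang and Tan~\cite{WT26}, we separate an autonomous part from free inputs and round only the inputs.

\begin{lemma}[Rounding]\label{lem:rounding}
Given a matrix $E$ over $\Q[X]$ with $n$ columns, one can compute integers $L\geq2$ and $\Delta$ and a rational linear subspace $Z\subseteq\R^{nL}$ such that every real sequence $\vec{x}$ with $E(S)\vec{x}=0$ satisfies the following.
\begin{enumerate}[(a)]
\item If $\vec{x}$ is an integer sequence, then $(\vec{x}_1,\dots,\vec{x}_L)\in Z$.
\item If $(\vec{x}_1,\dots,\vec{x}_L)\in Z\cap\Z^{nL}$, then there is an integer sequence $\tilde{\vec{x}}$ with $E(S)\tilde{\vec{x}}=0$, $\tilde{\vec{x}}_1=\vec{x}_1$, $\tilde{\vec{x}}_2=\vec{x}_2$, and $\|\tilde{\vec{x}}_t-\vec{x}_t\|_\infty\leq\Delta$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Compute a Smith normal form $E=F\cdot\mathrm{diag}(f_1,\dots,f_\rho,0,\dots,0)\cdot Q$.
Here the middle factor may be rectangular, the $f_i$ are nonzero, and $F$ and $Q$ are invertible over $\Q[X]$.
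After scaling, $Q$ has integer coefficients.
The substitution $\vec{w}=Q(S)\vec{x}$ is a bijection on real sequences.
It turns $E(S)\vec{x}=0$ into the equations $f_i(S)w^{(i)}=0$ for $i\leq\rho$, where $w^{(i)}$ is the $i$-th coordinate of $\vec{w}$.

Choose an integer $D\geq1$ such that $DQ^{-1}$ has integer coefficients, and let $\Delta$ be the sum of their absolute values.
Let $d\geq1$ bound the degrees of the $f_i$ and of all entries of $Q$ and $Q^{-1}$.
Put $K=D^{n(d+1)}$ and $L=K+3d+1$.
Let $g_i$ be the product, with multiplicities, of those monic irreducible factors of $f_i$ that have integer coefficients.
Define $Z$ by the equations
\[
\bigl(g_i(S)w^{(i)}\bigr)_t=0\qquad(1\leq i\leq\rho,\ 1\leq t\leq d),
\]
which involve only $\vec{x}_1,\dots,\vec{x}_{3d}$.
Note that a sequence annihilated by $f_i(S)$ is determined by its first $d$ terms.

(a) This is the classical argument for Fatou's lemma on integer recurrences.
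For $i\leq\rho$, the shifts of the integer sequence $w^{(i)}$ generate an additive group.
Taking the first $d$ terms embeds this group into $\Z^d$, so it is free of finite rank, and $S$ acts on it by an integer matrix.
The characteristic polynomial $\chi$ of this matrix annihilates $w^{(i)}$, and hence so does $\gcd(\chi,f_i)$.
By Gauss's lemma, all monic irreducible factors of $\chi$ have integer coefficients.
Therefore $\gcd(\chi,f_i)$ divides $g_i$, and $g_i(S)w^{(i)}=0$.

(b) The vectors $\vec{w}_1,\dots,\vec{w}_{K+d+1}$ are integer vectors.
For $i\leq\rho$, the sequence $g_i(S)w^{(i)}$ is annihilated by $f_i(S)$ and starts with $d$ zeros, so it is zero.
As $g_i$ is monic with integer coefficients, the whole sequence $w^{(i)}$ consists of integers.

Call $d+1$ consecutive terms of a sequence a \emph{window}.
There are only $K$ windows modulo $D$.
So there are times $t_1<t_2\leq K+1$ such that the windows of $\vec{w}$ starting at $t_1$ and $t_2$ are congruent.
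Define a sequence $\vec{\omega}$ in $(\Z/D\Z)^n$ by
\[
\vec{\omega}_t=\vec{w}_t\bmod D\quad(t\leq t_2+d),\qquad\qquad
\vec{\omega}_t=\vec{\omega}_{t-(t_2-t_1)}\quad(t>t_2+d).
\]
The second equation in fact holds for all $t\geq t_2$.
Hence each window of $\vec{\omega}$ is the residue of a window of $\vec{w}$ that starts at a time $t<t_2$.
At these times $(DQ^{-1}(S)\vec{w})_t=D\vec{x}_t$ is divisible by $D$.
It follows that, modulo $D$,
\begin{equation}\label{eq:congruences}
(DQ^{-1})(S)\,\vec{\omega}\equiv0\qquad\text{and}\qquad g_i(S)\,\omega^{(i)}\equiv0\quad(i\leq\rho).
\end{equation}
For $i\leq\rho$, the sequences $\omega^{(i)}$ and $w^{(i)}$ obey the same monic recurrence modulo $D$ and have congruent initial values.
So they are congruent at all times.

Let $\tilde w^{(i)}_t$ be the largest integer that is at most $w^{(i)}_t$ and has residue $\omega^{(i)}_t$.
This changes no term with $i\leq\rho$ or $t\leq t_2+d$, and it changes every other term by less than $D$.
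Put $\tilde{\vec{x}}=Q^{-1}(S)\tilde{\vec{w}}$.
This is an integer sequence by \eqref{eq:congruences}.
It satisfies $E(S)\tilde{\vec{x}}=0$ because the first $\rho$ coordinates of $\vec{w}$ are unchanged.
It agrees with $\vec{x}$ up to time $t_2\geq2$, and it differs from $\vec{x}$ by at most $\Delta$ in each entry.
\end{proof}

\begin{theorem}[Relative Completeness]\label{thm:algorithm}
There is an algorithm that halts on every linear lasso program $P$ and every $k\geq1$ and has the following properties.
\begin{enumerate}[(a)]
\item If it accepts, then $P$ is nonterminating over the integers.
\item It accepts if $P$ has an integer-valued argument of depth at most $k$ and any size.
In particular, it accepts if $P$ has an integer argument of size $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $I\subseteq\{1,\dots,m\}$ apply Lemma~\ref{lem:rounding} to $E_I=(X-1)(B_I+XC_I)$, and obtain $L_I$, $\Delta_I$, and $Z_I$.
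For $I=\emptyset$ we take $E_I$ to be a zero row.
The equation $E_I(S)\vec{x}=0$ says that the slack of $\vec{x}$ is constant in the rows $I$.
Choose an integer $h\geq1$ such that, for all $I$, changing the entries of two states by at most $\Delta_I$ changes each entry of their slack by at most $h$.
Put $\tau=h+1$ and $T=\tau+\max_I L_I$.

Let $\mathcal{X}$ be the set of all prefixes $(\vec{x}_0,\dots,\vec{x}_T)$ of executions of real arguments for $P$ of depth at most $k$.
Let $\mathcal{X}_I$ be the subset of $\mathcal{X}$ defined by the linear conditions
\begin{equation}\label{eq:test}
s_{\tau+1,j}=s_{\tau,j}\ \ (j\in I),\qquad
s_{\tau,j}\geq h\ \ (j\notin I),\qquad
(\vec{x}_\tau,\dots,\vec{x}_{\tau+L_I-1})\in Z_I .
\end{equation}
The algorithm accepts if and only if some $\mathcal{X}_I$ contains an integer point.

\emph{The test is effective.}
Let $\mathcal{G}\subseteq\R^{n(T-1)}$ be the set of all tuples $(Y\one,YU\one,\dots,YU^{T-2}\one)$, where $(Y,U)$ has size $k$ and satisfies (domain) and (ray).
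This set is first-order definable and closed under multiplication by nonnegative scalars.
A pair $(Y,U)$ of depth at most $k$ splits into blocks.
Each block satisfies (ray) on its own and can be padded to size $k$.
Conversely, any finite number of pairs of size $k$ can be joined into one pair of depth at most $k$.
Therefore $\mathcal{X}$ is defined by the conditions
\[
(\vec{x}_0,\vec{x}_1)\in\stemt,\qquad(\vec{x}_1,\vec{x}_2)\in\loopt,\qquad
(\vec{x}_2-\vec{x}_1,\dots,\vec{x}_T-\vec{x}_{T-1})\in\mathrm{cone}(\mathcal{G}),
\]
where $\mathrm{cone}(\mathcal{G})$ is the convex cone of finite sums of elements of $\mathcal{G}$.
By Carath\'eodory's theorem, $n(T-1)$ summands suffice.
So each $\mathcal{X}_I$ is convex, we can write down a first-order formula for it, and (F3) applies.

\emph{Proof of (a).}
An integer point of $\mathcal{X}_I$ is a prefix of the execution $\vec{x}$ of a real argument.
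By \eqref{eq:test} and Lemma~\ref{lem:slack}, from time $\tau$ on the slack is constant in the rows $I$ and at least $h$ in the other rows.
Apply Lemma~\ref{lem:rounding}(b) to $(\vec{x}_t)_{t\geq\tau}$, and call the resulting integer sequence $(\tilde{\vec{x}}_t)_{t\geq\tau}$.
In the rows $I$ its slack is constant.
The constant is the same as for $\vec{x}$, because the states at times $\tau$ and $\tau+1$ are unchanged.
In the other rows its slack is nonnegative by the choice of $h$.
Thus $\vec{x}_0,\dots,\vec{x}_\tau,\tilde{\vec{x}}_{\tau+1},\tilde{\vec{x}}_{\tau+2},\dots$ is an infinite execution in $\Z^n$.

\emph{Proof of (b).}
Let $\vec{x}$ be the execution of the given argument, and let $I$ be the set of rows $j$ with $s_{\tau+1,j}=s_{\tau,j}$.
For $j\notin I$, Lemma~\ref{lem:slack} shows that the nonnegative integers $s_{1,j},\dots,s_{\tau,j}$ are strictly increasing.
Hence $s_{\tau,j}\geq h$.
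By the same lemma, $E_I(S)$ annihilates the integer sequence $(\vec{x}_t)_{t\geq\tau}$.
Lemma~\ref{lem:rounding}(a) now gives the last condition in \eqref{eq:test}.
So $(\vec{x}_0,\dots,\vec{x}_T)$ is an integer point of $\mathcal{X}_I$.
\end{proof}

This theorem limits how far our lower bounds can be strengthened.

\begin{corollary}
Let $k\geq1$ and let $W\subseteq\N$ be undecidable.
There is no computable family of linear lasso programs $P_z$ such that $P_z$ has an integer-valued argument of depth at most $k$ for all $z\in W$ and terminates over the integers for all $z\notin W$.
\end{corollary}
\begin{proof}
The algorithm of Theorem~\ref{thm:algorithm} would decide $W$.
\end{proof}

\begin{example}\label{ex:beyond}
The algorithm also accepts programs that have no integer-valued argument at all.
Consider the stem $\mathit{true}$ and the loop
\[
x\geq4\ \land\ 5x\leq4x'\leq6x .
\]
The real argument with $x_0=x_1=3^Th$, $y_1=x_1/3$, and $\lambda_1=4/3$ has integer states up to time $T$.
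Its slacks $x_t-4$, $x_t/3$, and $2x_t/3$ are at least $h$, and $Z_\emptyset$ is the whole space.
So the algorithm accepts with $k=1$ and $I=\emptyset$.

Suppose that there were an integer-valued argument of some size.
Its execution $(x_t)_{t\geq1}$ would be an integer linear recurrence sequence with nonnegative real characteristic roots.
The minimal polynomial of such a sequence is rational, and it has integer coefficients by the proof of Lemma~\ref{lem:rounding}(a).
Its roots are at most $3/2$, because $x_{t+1}\leq\frac32x_t$.
The product of $|\lambda-1|$ over its roots $\lambda\notin\{0,1\}$ is a positive integer, while each factor is less than $1$.
So there are no such roots, and $x_t$ grows at most polynomially.
This contradicts $x_{t+1}\geq\frac54x_t$.
\end{example}


\section{Discussion}
\label{sec:discussion}

\subsection{Arithmetic with Few Multipliers}

The constraints of Definition~\ref{def:argument} belong to Presburger arithmetic with multiplicative parameters.
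It is known that a second parameter changes this theory substantially.
Glivick\'y and Pudl\'ak~\cite{GP17} construct a model with two scalars in which multiplication is definable on a nonstandard initial segment.
Bogart, Goodrick, Nguyen, and Woods~\cite{BGNW19} prove that counting is hard with two parameters.
The idea of packing several multipliers into two, on which Lemma~\ref{lem:multipliers} rests, appears in these works.
A lasso program, however, cannot mention the ratios or the individual columns of $Y$; its stem sees only sums over all series.
The reductions in Section~\ref{sec:integer} recover exact products from such sums.

\subsection{Fixing the Ratios}

The suggestion in~\cite{LH14} to fix the ratio in advance cannot be made complete beyond one series.
For size $2$, no algorithm can compute from the program a finite set of ratios that suffices whenever an integer argument exists.
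Otherwise Proposition~\ref{prop:upper}(b) would contradict Corollary~\ref{cor:undecidable}.
From size $3$ on, knowing the ratios does not help by Theorem~\ref{thm:det}.
To obtain linear constraints one has to fix the $\mu_i$ as well.

\subsection{Convexity and Rounding}

The test (F3) was applied to deterministic integer loops without a stem in~\cite{OSW15,HOW19}.
Wang and Tan~\cite{WT26} round real executions of nondeterministic loops without a stem, in order to decide whether an infinite execution exists on some grid $\frac1q\Z^n$.
They also give a loop that has an infinite integer execution but no linearly recurrent rational one; Example~\ref{ex:beyond} is in the same spirit.
In Theorem~\ref{thm:algorithm} both the grid and the stem are prescribed, so we can neither rescale an execution nor discard its beginning.
Lemma~\ref{lem:slack} replaces these steps, since it bounds the time by which each integer slack is either constant or large.

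The algorithm escapes the lower bounds because it searches a convex set.
A convex combination of two executions with two series each may need four series, and rounding may destroy the closed form altogether.
The algorithm is meant as a decidability proof, and we make no claim about its efficiency.
The bound on the depth is used only to describe $\mathcal{X}$ by a first-order formula.
We do not settle whether Theorem~\ref{thm:algorithm} holds without it.


\end{document}
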